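\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\thin}{\textsc{ThinCholesky}}
\newcommand{\light}{\textsc{LightBlock}}

\title{Approximate Gaussian Elimination for Sparse Laplacians\\
-- The Optimal Fill at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case number of non-zeros in a $(1\pm\eps)$-approximate Cholesky factorization of a Laplacian with $n$ vertices and average degree at most $d$, for all $d\ge3$ and $0<\eps\le1/2$. For constant $d$ and $\eps\ge\sqrt{(\ln n)/n}$, the answer is
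\[
\Theta\!\left(\frac{n}{\eps^{2}\log(1/\eps)}\right).
\]
The lower bound holds for every bounded-degree expander, in every elimination order. Hence the exponent of $\eps$ in the $O(\eps^{-2}m\log^3n)$ bound of Kyng and Sachdeva for $m$-edge graphs cannot be improved by any algorithm, even at maximum degree three. The matching upper bound allows arbitrary positive weights and takes expected polynomial time.
\end{abstract}

\section{Introduction}

The Laplacian of a graph with positive edge weights $w$ is the symmetric matrix $L$ with $x^\top Lx=\sum_{uv}w_{uv}(x_u-x_v)^2$. Laplacians are the basic examples of symmetric diagonally dominant (SDD) matrices, and linear systems in them can be solved in nearly linear time~\cite{ST04}. Exact Gaussian elimination is much slower. There are sparse graphs, expanders among them, whose Cholesky factor has $\Omega(n^2)$ non-zeros however the vertices are ordered~\cite{LRT79}.

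\paragraph{Approximate Cholesky Factorization.}
An \emph{$\eps$-Cholesky factorization} of $L$ consists of a permutation matrix $P$, a lower triangular matrix $\cL$ and a diagonal matrix $\cD$ with
\[
(1-\eps)L\preceq P\cL\cD\cL^\top P^\top\preceq(1+\eps)L .
\]
Its \emph{size} is the number of non-zeros in $\cL$. Kyng and Sachdeva~\cite{KS16} obtained size and running time $O(\eps^{-2}m\log^3n)$ for graphs with $n$ vertices and $m$ edges, by sampling the clique that each elimination creates.

Their factor $\eps^{-2}$ comes from sampling, and one may hope to avoid it when the graph is sparse. Such a graph is already its own sparsifier, iterative solvers pay only $\log(1/\eps)$ for accuracy, and certain matrices from elliptic equations have approximate factors of size polylogarithmic in $1/\eps$~\cite{SKO21}. Similar factors for all sparse Laplacians would turn approximate elimination into a high-accuracy direct solver.

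\paragraph{Our Results.}
We show that such factors do not exist, and we find the exact order of the best possible size.

\begin{theorem}\label{thm:intro}
Let $n,d\ge3$ be integers, let $\sqrt{(\ln n)/n}\le\eps\le1/2$, and put
\[
\Phi=\frac{n}{\eps^2}\cdot\min\left\{1,\frac{\ln d}{\ln(1/\eps)}\right\}.
\]
\begin{enumerate}
\item There is a connected weighted graph with $n$ vertices and maximum degree at most $d$ for which every $\eps$-Cholesky factorization of the Laplacian has size $\Omega(\Phi)$.
\item For every connected weighted graph with $n$ vertices and at most $dn/2$ edges, an $\eps$-Cholesky factorization of size $O(\Phi)$ can be found in expected polynomial time.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

For bounded degree and $\eps$ in this range, the size bound of~\cite{KS16} can therefore be improved by a factor $\Theta(\log^3n\cdot\log(1/\eps))$ and by no more. Taking $\eps=n^{-1/3}$ rules out size $m^{1+o(1)}\eps^{-2+c}$ for every $c>0$.

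Theorem~\ref{thm:main} extends the result to all smaller $\eps$, and locates the accuracy at which the quadratic fill of exact elimination returns. For a bounded-degree expander, the optimal size is $\Theta((n\log\log n/\log n)^2)$ at $\eps=n^{-1/2}$. It is $\Theta(n^2)$ at $\eps=n^{-1/2-c}$ for every fixed $c>0$.

The lower bound also applies to non-symmetric factorizations $P\cL\cU P^\top$, which we call $\eps$-LU factorizations (see Section~\ref{sec:prelims}). The next theorem shows that neither singularity nor poor conditioning is responsible for it.

\begin{theorem}\label{thm:cond}
There are absolute constants $c,C>0$ with the following property. For $0<\eps\le1/2$, $0<\eta\le1$ and $n\ge C/(\eta\eps^2)$, some $n\times n$ positive definite SDD matrix with at most four non-zeros per row and condition number at most $C/\eta$ has no $\eps$-LU factorization of size less than $c\,\eta\,n\,\eps^{-2+\eta}$.
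\end{theorem}

These lower bounds concern explicit triangular factors with the same order on rows and columns. They place no limit on solvers that use a crude factor inside an iteration. Our upper bound concerns size, and we do not obtain it in nearly linear time.

\paragraph{Technical Contributions.}
Both bounds are governed by the last $s\approx n\log d/\log(1/\eps)$ vertices of the elimination order. Their columns need about $\eps^{-2}$ entries each, and all earlier columns together need no more than they do.

For the lower bound, we show that the Schur complement of an expander onto \emph{any} set of about $s$ vertices has a constant fraction of its weight outside any set of $cs/\eps^2$ entries. We prove this by isolating the Perron vector of the walk on the eliminated vertices. We also show that each column of an approximate factor must, after scaling, be within $O(\eps)$ of the exact column. Since columns sum to zero, omitted weight has to reappear on the retained entries, and $k$ entries can absorb only $O(\eps\sqrt k)$ of it.

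For the upper bound, we sparsify the exact factor. In the early columns we keep all entries that join nearby vertices, and pay for the others in proportion to their total leverage score. This needs an order with two properties. It must consist of strongly diagonally dominant blocks, to control operator norms. It must also resemble a random order, so that distant pairs have little leverage. We obtain both by eliminating at rates $1/j$, with $j$ decreasing. The leverage is bounded by generating random spanning trees of all the Schur complements from one random walk.

\paragraph{Comparison to other sparse factorizations.}
The closest earlier upper bound is due to Lee, Peng and Spielman~\cite{LPS15}, who showed that size $O(n)$ suffices for a constant-factor approximation; see also~\cite{KLPSS16}. We borrow their method of finding a strongly diagonally dominant block by random marking, and their use of a summable error budget. Random walk descriptions of Schur complements were combined with random terminal sets in~\cite{DGGP19}, and with diagonally dominant blocks in~\cite{SZ23}. Our sparsification tool is the theorem of Batson, Spielman and Srivastava~\cite{BSS12}, in the stable rank form of Cohen, Nelson and Woodruff~\cite{CNW16}.

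\paragraph{Comparison to other lower bounds.}
The bound of Lipton, Rose and Tarjan~\cite{LRT79} counts fill entries regardless of their magnitude, so it does not survive approximation. Lower bounds of order $n/\eps^2$ are known for sparsifying and sketching graphs~\cite{BSS12,ACK16,ST18}. Their hard instances have degree growing with $1/\eps$, and they are consistent with factors of size $O(m)$. To our knowledge, no lower bound polynomial in $1/\eps$ and valid in every order was known for bounded-degree Laplacians.

\paragraph{Comparison to practical elimination rules.}
Several alternatives to the clique sampler of~\cite{KS16} replace each clique by random trees~\cite{GKS23,CMG26,BKZ26}. Our lower bound makes no assumption on how the entries of $\cL$ are chosen. It therefore covers the triangular factors produced by these rules, and by incomplete Cholesky factorization with any dropping or compensation rule.

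\section{Preliminaries}\label{sec:prelims}

\paragraph{Laplacians and Approximation.}
Graphs are connected and have no parallel edges. The vertex set is $V$, and $\deg v$ is the number of neighbors of $v$. We write $b_{vu}=e_v-e_u$, and $L^{+/2}$ for the square root of the pseudo-inverse $L^+$. The effective resistance is $R(v,u)=b_{vu}^\top L^+b_{vu}$. Unmarked norms are Euclidean or operator norms, and $\norm{x}_M=\sqrt{x^\top Mx}$.

A matrix $Z$ \emph{$\eps$-approximates} a positive semidefinite matrix $M$ if
\begin{equation}\label{eq:approx}
|x^\top(Z-M)y|\le\eps\norm{x}_M\norm{y}_M\qquad\text{for all }x,y.
\end{equation}
For symmetric $Z$ this is equivalent to $(1-\eps)M\preceq Z\preceq(1+\eps)M$. An \emph{$\eps$-LU factorization} is an $\eps$-approximation $Z=P\cL\cU P^\top$ with $\cL$ lower triangular and $\cU$ upper triangular. Its size is again the number of non-zeros in $\cL$. Every $\eps$-Cholesky factorization is an $\eps$-LU factorization of the same size.

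\paragraph{Schur Complements and Walks.}
For $U\subseteq V$ and $F=V\setminus U$, let $\Sc(M,U)=M_{UU}-M_{UF}M_{FF}^{-1}M_{FU}$, padded with zeros when convenient. The \emph{weight} of a pair of distinct indices is the negative of the corresponding entry.

Suppose that $M=\Delta-A$, where $\Delta$ is positive diagonal, $A$ is symmetric and non-negative, $\Delta\one\ge A\one$, and $M_{FF}$ is invertible. The Neumann series gives
\begin{equation}\label{eq:neumann}
\Sc(M,U)=M_{UU}-\sum_{k\ge0}A_{UF}(\Delta_{FF}^{-1}A_{FF})^k\Delta_{FF}^{-1}A_{FU}.
\end{equation}

\begin{fact}\label{fact:walks}
The weight of $uv$ in $\Sc(M,U)$ is the sum of
$\prod_{i=1}^kA_{x_{i-1}x_i}\big/\prod_{i=1}^{k-1}\Delta_{x_ix_i}$
over the walks $u=x_0,\dots,x_k=v$ whose interior avoids $U$. In particular, it cannot decrease when other vertices are removed from $U$.
\end{fact}

For a Laplacian $L$, the matrix $\Sc(L,U)$ is a Laplacian, satisfies $\Sc(L,U)\preceq L$, and has the same effective resistances on $U$. Its random walk is obtained from that of $L$ by recording the visits to $U$ and deleting immediate repetitions.

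The next fact combines the Aldous--Broder theorem~\cite{Ald90,Bro89} with Kirchhoff's formula; see~\cite[Chapter 4]{LP16}.

\begin{fact}\label{fact:ab}
Run the random walk on a connected weighted graph from any vertex, and collect the edge by which each other vertex is first entered. The resulting tree contains the edge $uv$ with probability $w_{uv}R(u,v)$.
\end{fact}

\paragraph{Expanders.}
For $0<\lambda<1$, a \emph{$\lambda$-expander} is a symmetric non-negative $n\times n$ matrix $W$ with $W\one=\one$ and $\|W-\frac1n\one\one^\top\|\le\lambda$. Then $I-W$ is the Laplacian of a connected graph. We write $\gamma=1-\lambda$.

There is an absolute constant $\lambda_0<1$ such that, for every $n\ge2$, some $n$-vertex graph of maximum degree at most three has a Laplacian $L_0$ for which $W_0=I-L_0/6$ is a $\lambda_0$-expander. This follows from the existence of cubic expanders~\cite{HLW06}, subdividing one edge when $n$ is odd.

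\paragraph{Sparsification.}
\begin{theorem}[{\cite[Section 4]{CNW16}}]\label{thm:cnw}
Suppose that $\|\sum_iz_iz_i^\top\|\le1$ and $\sum_i\norm{z_i}^2\le k$, and let $0<\eta<1$. In polynomial time one can find $\xi_i\ge0$, of which $O(k/\eta^2)$ are non-zero, such that $\|\sum_i(\xi_i-1)z_iz_i^\top\|\le\eta$.
\end{theorem}

We use this for all $k\ge0$, and the case $k<1$ reduces to $k=1$. If $k\le\eta$, take all $\xi_i=0$. If $\eta<k<1$, apply the theorem to the vectors $z_i/\sqrt k$ with error $\eta/k$.

\section{The Optimal Size and the \thin\ Algorithm}\label{sec:alg}

Let $N(n,d,\eps)$ be the least number such that the Laplacian of every connected weighted graph with $n$ vertices and at most $dn/2$ edges has an $\eps$-Cholesky factorization of at most that size. Define
\begin{equation}\label{eq:params}
\nu=\min\{n,1/\eps\},\qquad
h=\max\Big\{1,\frac{\ln\nu}{\ln d}\Big\},\qquad
s=\frac nh,\qquad
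\Lambda=\max\Big\{1,\ln\frac{e}{\eps^2s}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all integers $n,d\ge3$ and all $0<\eps\le1/2$,
\[
N(n,d,\eps)=
\begin{cases}
\Theta(s/\eps^2)&\text{if }\eps^2s\ge1,\\[2pt]
\Theta\big(\min\{n,s\Lambda\}^2\big)&\text{if }\eps^2s<1,
\end{cases}
\]
with absolute implied constants. The lower bound holds for $\eps$-LU factorizations of a weighted graph of maximum degree at most $d$. The upper bound is attained in expected polynomial time in the real RAM model.
\end{theorem}

Since $h\le\ln n$, the range $\eps\ge\sqrt{(\ln n)/n}$ lies in the first case, and this gives Theorem~\ref{thm:intro}. We prove Theorem~\ref{thm:main} in Section~\ref{sec:analysis}. The algorithm for the upper bound uses three notions.

\paragraph{Arcs.}
Fix an elimination order, and let $U(v)$ consist of $v$ and all later vertices. For $u$ later than $v$, let $w_{vu}$ be the weight of $vu$ in $\Sc(L,U(v))$. If $w_{vu}>0$, we call $(v,u)$ an \emph{arc} with tail $v$. Put $\alpha_v=\sum_uw_{vu}$. The exact Cholesky factorization is
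\begin{equation}\label{eq:exact}
L=\cC\cC^\top,\qquad \cC=\sum_{\text{arcs }(v,u)}\frac{w_{vu}}{\sqrt{\alpha_v}}\,b_{vu}e_v^\top .
\end{equation}
To \emph{thin} a set of arcs with error $\eta$ is to multiply their terms in~\eqref{eq:exact} by non-negative scalars, so that the change $E$ in $\cC$ satisfies $\|L^{+/2}E\|\le\eta$. The result is still triangular in the given order. Its size is at most $n$ plus the number of surviving arcs.

\paragraph{Near and Far Pairs.}
Give vertex $v$ the length $g(v)=\log_2(2\deg v)\ge1$, and fix a parameter $\ell>0$. Two vertices are \emph{near} if the input graph has a path between them whose interior vertices have total length less than $\ell$. Otherwise they are \emph{far}. Define
\[
J_v=\lceil\ell/g(v)\rceil,\qquad
q_j(v)=\begin{cases}1/j&\text{if }j\le J_v,\\0&\text{otherwise.}\end{cases}
\]
Rounds are numbered downwards, and $v$ takes part from round $J_v$ on. Vertices of high degree thus join late.

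\paragraph{Light Blocks.}
A set $F\subseteq U$ is \emph{light in $U$} if, in $\Sc(L,U)$, each vertex of $F$ sends at most half of its weighted degree to $F$. The procedure $\light(U,q)$ marks each $v\in U$ independently with probability $q(v)$. It returns the marked vertices that send at most half of their weighted degree to marked vertices. Its output is always light in $U$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} $\thin(L,\eps,\ell,j_0)$, where $j_0\ge2$ is an integer.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Set $U\leftarrow V$ and start with an empty order.
\item For $j=\lceil\ell\rceil$ down to $j_0+1$: set $F_j\leftarrow\light(U,q_j)$, append $F_j$ to the order, and remove it from $U$.
\item For $i=1,2,\dots$ while $U\ne\emptyset$: repeat $F_i'\leftarrow\light(U,1/4)$ until $|F'_i|\ge|U|/16$, then append $F_i'$ to the order and remove it from $U$.
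\item Compute the exact factor $\cC$ in this order. Within a block, vertices are sorted by label.
\item For each $j$, thin the far arcs with tail in $F_j$ with error $\eps/(12j^2)$.
\item For each $i$, thin all arcs with tail in $F_i'$ with error $\eps/(12i^2)$.
\item Return the order and the thinned factor $\widetilde\cC$.
\end{enumerate}
\end{minipage}}
\end{center}

Lines 5 and 6 use Lemma~\ref{lem:thin} below. For $j\ge j_0$, we let $U_j$ be the set of vertices that remain after all rounds of Line 2 with index greater than $j$. Thus $U_j=V$ for $j\ge\lceil\ell\rceil$, round $j$ produces $U_{j-1}=U_j\setminus F_j$, and Line 3 starts from $U_{j_0}$.

\section{Analysis of the Optimal Size}\label{sec:analysis}

We state the main lemmas here and derive Theorem~\ref{thm:main} from them. The lemmas for the lower bound are proved in Section~\ref{sec:lowerproofs}, and those for the upper bound in Section~\ref{sec:upperproofs}.

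\subsection{The Lower Bound for Expanders}

The first lemma says that triangularity leaves an approximate factor very little freedom in any one column.

\begin{lemma}\label{lem:column}
Let $M$ be positive semidefinite with all proper principal submatrices positive definite. Suppose that $\cL\cU$ is an $\eps$-LU factorization of $M$ with $P=I$ and $\eps\le1/2$. For $i<n$, let $c_i$ be column $i$ of $\Sc(M,\{i,\dots,n\})$. Then $\cL_{ii}\ne0$, and some multiple $\tilde c_i$ of column $i$ of $\cL$ satisfies
\[
\norm{\tilde c_i-c_i}\le3\eps\norm M .
\]
If $M\one=0$, then also $\one^\top\tilde c_i=\one^\top c_i=0$.
\end{lemma}

The second lemma says that a small set of entries cannot capture the weight of a Schur complement of an expander. The shift $\sigma$ is needed only in Appendix~\ref{sec:cond}.

\begin{lemma}\label{lem:spread}
Let $W$ be an $n\times n$ $\lambda$-expander. Let $T\subseteq V$ have $t=\delta n$ vertices, where $0<\delta\le\gamma/4$, and let $0\le\sigma\le\delta$. Suppose that $\Sigma\subseteq T\times T$ contains the diagonal and has $K\le\gamma^2t^2/64$ elements. Let $\omega$ be the total weight in $\Sc((1+\sigma)I-W,T)$ of the ordered pairs outside $\Sigma$. Then for every integer $r\ge0$,
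\[
\omega\ge\frac{\gamma^2t}{8}\,e^{-5\delta r}-\frac{2\lambda^r}{\gamma}\sqrt{Kt}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $W$ be an $n\times n$ $\lambda$-expander, let $L=I-W$, and let $0<\eps\le1/2$. Put $r=\lceil\ln(1/\eps)/\ln(1/\lambda)\rceil$. For every integer $2\le t\le\gamma n/4$, every $\eps$-LU factorization of $L$ has size at least
\[
\frac{\gamma^6}{3\cdot10^4}\,\min\Big\{t^2,\ \frac{t}{\eps^2}\,e^{-10tr/n}\Big\}.
\]
The same lower bound holds for the number of non-zeros in any symmetric $\eps$-approximation of $\Sc(L,T)$, for every set $T$ of $t$ vertices.
\end{theorem}

\begin{proof}
Relabel the vertices so that $P=I$, and let $T$ be the last $t$ of them. Let $\Sigma\subseteq T\times T$ consist of the diagonal and the pairs $(u,v)$ with $\cL_{uv}\ne0$ or $\cL_{vu}\ne0$. Define $K$ and $\omega$ as in Lemma~\ref{lem:spread}, with $\sigma=0$. Let $k_i$ be the number of non-zeros in column $i$ of $\cL$, and put $k=\sum_{i\in T,\,i<n}k_i$. These columns have non-zero diagonal entries. Hence $k\ge t-1$ and $K=2k-t+2$, so $k\le K\le2k$.

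Fix $i\in T$ with $i<n$. By Lemma~\ref{lem:column} and $\norm L\le2$, the vector $\tilde c_i-c_i$ has sum zero and norm at most $6\eps$. Therefore
\[
\sum_{j:\,\cL_{ji}=0}-c_i(j)=\sum_{j:\,\cL_{ji}\ne0}\big(c_i(j)-\tilde c_i(j)\big)\le6\eps\sqrt{k_i}.
\]
On the left, the terms with $j<i$ vanish. For $j>i$, Fact~\ref{fact:walks} shows that $-c_i(j)$ is at least the weight of $ij$ in $\Sc(L,T)$. Summing over $i$, counting both orientations of each pair, and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:missing}
\omega\le12\eps\sqrt{Kt}.
\end{equation}
Either $K>\gamma^2t^2/64$, or Lemma~\ref{lem:spread} applies. In the latter case, since $\lambda^r\le\eps$,
\[
\frac{\gamma^2t}{8}e^{-5tr/n}\le\frac{14\eps}{\gamma}\sqrt{Kt},
\qquad\text{so}\qquad
K\ge\frac{\gamma^6}{112^2}\cdot\frac t{\eps^2}\,e^{-10tr/n}.
\]
The size is at least $K/2$, which proves the first statement.

For the second, let $\Sigma$ be the support of an approximation $\widetilde S$ of $S=\Sc(L,T)$. It contains the diagonal. Each column of $\widetilde S-S$ has sum zero and norm at most $\eps\norm S\le2\eps$. So~\eqref{eq:missing} holds again, and the same bounds on $K$ follow.
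\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The claimed bound is at most $n^2$, so we may assume that $n$ exceeds any fixed constant. For $\eps\le1/n$ we have $\Lambda\ge\ln n\ge h$, and the claimed bound is $n^2$. By monotonicity in $\eps$, we may therefore assume $\eps\ge1/n$.

Take $W=W_0^p$ with $p=\lfloor\log_4(d+1)\rfloor\ge1$. Each row of $W$ has at most $4^p\le d+1$ non-zeros, one of them on the diagonal, so the graph has maximum degree at most $d$. The matrix $W$ is a $\lambda_0^p$-expander. Thus $\gamma\ge1-\lambda_0$, and $r\le C_0h$ for an absolute constant $C_0$. Choose
\[
t=\lfloor c\min\{n,s\Lambda\}\rfloor,\qquad c=\min\Big\{\frac{1-\lambda_0}4,\frac1{20C_0}\Big\}.
\]
Since $s\ge n/\ln n$, we have $t\ge2$ and $t=\Theta(\min\{n,s\Lambda\})$. Also $10tr/n\le\Lambda/2$, so Theorem~\ref{thm:lower} gives size $\Omega(\min\{t^2,t\eps^{-2}e^{-\Lambda/2}\})$.

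If $\eps^2s\ge1$, then $\Lambda=1$ and this is $\Omega(s/\eps^2)$. Otherwise $\eps^{-2}e^{-\Lambda/2}=se^{\Lambda/2-1}\ge s\Lambda/2\ge t$, and it is $\Omega(t^2)$.
\end{proof}

\begin{remark}
For an unweighted graph with constant maximum degree $d$ and constant spectral gap, the same proof applies to $W=I-L/(2d)$. So every such graph is a worst case, up to constants depending on the degree and the gap. The second statement of Theorem~\ref{thm:lower} extends the bound to block elimination schemes that store an $\eps$-approximate Schur complement on the number of vertices $t$ chosen above.
\end{remark}

\subsection{Analyzing the \thin\ Algorithm}

The \emph{leverage} of a set $\cE$ of arcs is $\tau(\cE)=\sum_{(v,u)\in\cE}w_{vu}R(v,u)$. In a light block, it bounds the cost of thinning.

\begin{lemma}\label{lem:thin}
Let $U$ be a final segment of the order, and let $F$ be an initial segment of $U$ that is light in $U$. Let $\cE$ be a set of arcs with tails in $F$. Then $\tau(\cE)\le48|U|$. For every $0<\eta<1$, the set $\cE$ can be thinned with error $\eta$ in polynomial time so that $O(\tau(\cE)/\eta^2)$ of its arcs survive.
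\end{lemma}

\begin{lemma}\label{lem:near}
A graph with at most $dn/2$ edges has at most $dn2^{\ell+1}$ near pairs.
\end{lemma}

The third lemma is the source of the saving over $n/\eps^2$.

\begin{lemma}\label{lem:far}
Let $s_0=\sum_v1/J_v$, and let $\tau_j$ be the leverage of the far arcs with tail in $F_j$. Then
\[
\E|U_{j_0}|\le4j_0s_0,\qquad\text{and}\qquad \E\,\tau_j\le8js_0\,e^{-(j-1)/2}\quad\text{for every round }j.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The errors in Lines 5 and 6 sum to at most $\eps/3$, so $\|L^{+/2}(\widetilde\cC-\cC)\|\le\eps/3$. The columns of $\widetilde\cC-\cC$ are orthogonal to $\one$. Hence $\|(\widetilde\cC-\cC)^\top x\|\le\frac\eps3\norm x_L$ for all $x$. Since $\|\cC^\top x\|=\norm x_L$, we obtain
\[
(1-\eps/3)^2L\preceq\widetilde\cC\,\widetilde\cC^\top\preceq(1+\eps/3)^2L .
\]
So the output is always an $\eps$-Cholesky factorization, with $\cD=I$.

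We now count the surviving arcs. Block $F_i'$ is chosen from at most $(15/16)^{i-1}|U_{j_0}|$ vertices. By Lemma~\ref{lem:thin} and the convergence of $\sum_ii^4(15/16)^i$, Line 6 keeps $O(|U_{j_0}|/\eps^2)$ arcs. It also keeps at most $|U_{j_0}|^2$ arcs.

If $h\le4$, take $\ell=1$ and $j_0=2$, so that Line 2 is empty. The size is then $O(\min\{n/\eps^2,n^2\})$, which suffices because $s\ge n/4$.

If $h>4$, take $\ell=\frac14\log_2\nu$ and $j_0=\lceil3\Lambda\rceil$. By concavity of the logarithm,
\[
s_0\le\frac1\ell\sum_v\log_2(2\deg v)\le\frac{n\log_2(2d)}{\ell}\le8s .
\]
We have $d\le\nu^{1/4}$ and $h\le\ln\nu$. By Lemma~\ref{lem:near}, the diagonal and the near arcs contribute
\[
O(n\sqrt\nu)=O(n\nu/h^2)=O(\min\{s/\eps,\,s^2\})
\]
entries. Line 5 keeps $O(\eps^{-2}\sum_{j>j_0}j^4\tau_j)$ far arcs. By Lemma~\ref{lem:far} and Markov's inequality, with probability at least $1/2$ we have both
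\[
\sum_{j>j_0}j^4\tau_j=O(se^{-j_0/3})=O(se^{-\Lambda})
\qquad\text{and}\qquad|U_{j_0}|=O(s\Lambda).
\]
The total size is then
\[
O\Big(\min\{s/\eps,\,s^2\}+s\eps^{-2}e^{-\Lambda}+\min\{s\Lambda\eps^{-2},\,(s\Lambda)^2\}\Big).
\]
If $\eps^2s\ge1$, this is $O(s/\eps^2)$. Otherwise the middle term equals $s^2/e$, so the size is $O((s\Lambda)^2)$; it is also at most $n^2$.

Each run takes expected polynomial time, provided that the trials in Line 3 succeed with constant probability. By Markov's inequality, a marked vertex is rejected there with probability at most $1/2$. Thus a trial returns at least $|U|/8$ vertices in expectation, and succeeds with probability at least $1/16$. Finally, we repeat the whole algorithm until the size bound holds.
\end{proof}

\section{Lower Bound Proofs}\label{sec:lowerproofs}

\begin{proof}[Proof of Lemma~\ref{lem:column}]
Let $Z=\cL\cU$. By~\eqref{eq:approx}, $x^\top Zx\ge(1-\eps)x^\top Mx>0$ for every non-zero $x$ with $x_n=0$. So the leading principal submatrix of $Z$ of order $n-1$ is invertible, and $\cL_{jj}\cU_{jj}\ne0$ for all $j<n$.

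By back substitution, there is a vector $y$ supported on $\{1,\dots,i\}$ with $y_i=1$ and $\cU y=\cU_{ii}e_i$. Put $\tilde c_i=Zy=\cU_{ii}\cL e_i$. By the definition of the Schur complement, there is also a vector $y'$ supported on $\{1,\dots,i\}$ with $y'_i=1$ and $My'=c_i$. It satisfies $\norm{y'}_M^2=c_i(i)\le\norm M$.

The difference $z=y-y'$ is supported on $\{1,\dots,i-1\}$, where $\tilde c_i$ and $c_i$ both vanish. So $z^\top Zy=z^\top My'=0$, and
\[
\norm z_M^2=z^\top My=z^\top(M-Z)y\le\eps\norm z_M\norm y_M .
\]
Thus $\norm z_M\le\eps\norm y_M$. Together with $\norm y_M^2=\norm{y'}_M^2+\norm z_M^2$, this gives $\norm y_M^2\le\frac43\norm M$. For every unit vector $x$,
\[
x^\top(\tilde c_i-c_i)=x^\top(Z-M)y+x^\top Mz\le2\eps\norm x_M\norm y_M\le3\eps\norm M .
\]
If $M\one=0$, then~\eqref{eq:approx} gives $\one^\top Z=0$, so $Zy$ and $My'$ both have sum zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
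Let $F=V\setminus T$, $Q=W_{FF}$ and $B=W_{TF}$. Let $\mu$ be the largest eigenvalue of $Q$, and let $\phi$ be a corresponding unit eigenvector, extended by zero to $T$. By interlacing, the other eigenvalues of $Q$ lie in $[-\lambda,\lambda]$.

We first estimate $\mu$ and $\phi$. Since $\one_F^\top W\one_F\ge n-2t$, we have $\mu\ge1-2\delta$. Put $\beta=(\one^\top\phi)^2/n$. Cauchy--Schwarz gives $\beta\le1-\delta$, and expansion gives $1-\mu=\phi^\top(I-W)\phi\ge\gamma(1-\beta)$. Hence
\begin{equation}\label{eq:mu}
\gamma\delta\le1-\mu\le2\delta,\qquad\beta\ge1-2\delta/\gamma\ge1/2 .
\end{equation}

Next consider $a=B\phi$. The vector $W\phi$ equals $\mu\phi$ on $F$ and $a$ on $T$. Since $W$ preserves sums and $\norm W\le1$,
\[
(\one^\top a)^2=(1-\mu)^2\beta n\ge(1-\mu)\frac{\gamma t}2,
\qquad
\norm a^2\le1-\mu^2\le2(1-\mu).
\]
By Cauchy--Schwarz, the entries of $aa^\top$ in $\Sigma$ sum to at most $\sqrt K\norm a^2\le(1-\mu)\gamma t/4$. Therefore
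\begin{equation}\label{eq:rankone}
\sum_{(u,v)\notin\Sigma}a_ua_v\ge(1-\mu)\frac{\gamma t}4 .
\end{equation}

Apply~\eqref{eq:neumann} with $\Delta=(1+\sigma)I$ and $A=W$. All terms of the series are entrywise non-negative. So each weight of the Schur complement is at least the corresponding entry of
\[
\sum_{k\ge r}\frac{BQ^kB^\top}{(1+\sigma)^{k+1}}=\theta\,aa^\top+E,
\qquad
\theta=\Big(\frac\mu{1+\sigma}\Big)^r\frac1{1+\sigma-\mu}.
\]
Here $E$ comes from the other eigenvalues of $Q$, so $\norm E\le\sum_{k\ge r}\lambda^k=\lambda^r/\gamma$.

As $\sigma\le\delta\le1/4$, Equation~\eqref{eq:mu} gives $\mu/(1+\sigma)\ge e^{-5\delta}$ and $(1-\mu)/(1+\sigma-\mu)\ge\gamma/2$. By~\eqref{eq:rankone}, the entries of $\theta aa^\top$ outside $\Sigma$ therefore sum to at least $\gamma^2te^{-5\delta r}/8$. Finally, using $K\ge t$ and the bound $\sqrt t\norm E$ on the Frobenius norm of $E$,
\[
\Big|\sum_{(u,v)\notin\Sigma}E_{uv}\Big|
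\le|\one^\top E\one|+\Big|\sum_{(u,v)\in\Sigma}E_{uv}\Big|
\le(t+\sqrt{Kt})\norm E\le\frac{2\lambda^r}\gamma\sqrt{Kt}. \qedhere
\]
\end{proof}

\section{Upper Bound Proofs}\label{sec:upperproofs}

\subsection{Thinning a Light Block}

Lemma~\ref{lem:thin} follows from Theorem~\ref{thm:cnw} once we know that the arcs of a light block, viewed as edges, are dominated by the graph.

\begin{claim}\label{clm:stars}
In the setting of Lemma~\ref{lem:thin},
$\sum_{(v,u)\in\cE}w_{vu}b_{vu}b_{vu}^\top\preceq48\,\Sc(L,U)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $H=L^{+/2}\big(\sum_{\cE}w_{vu}b_{vu}b_{vu}^\top\big)L^{+/2}$. Its trace is $\tau(\cE)$ and its rank is at most $|U|$. Claim~\ref{clm:stars} gives $\norm H\le48$, and hence $\tau(\cE)\le48|U|$.

For each arc of $\cE$, define
\[
z_{vu}=\sqrt{w_{vu}}\begin{pmatrix}L^{+/2}b_{vu}\\ e_v/\sqrt{\alpha_v}\end{pmatrix}\in\mathbb R^{2n}.
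\]
The matrix $\sum_\cE z_{vu}z_{vu}^\top$ is positive semidefinite. Its diagonal blocks are $H$ and a diagonal matrix with entries at most $1$, so its norm is at most $49$. The vertex $v$ has weighted degree $\alpha_v$ in $\Sc(L,U(v))$, which implies $R(v,u)\ge1/\alpha_v$. So $\sum_\cE\norm{z_{vu}}^2\le2\tau(\cE)$.

Apply Theorem~\ref{thm:cnw} to the vectors $z_{vu}/7$ with error $\eta/49$. We get $O(\tau(\cE)/\eta^2)$ non-zero multipliers with $\|\sum_\cE(\xi_{vu}-1)z_{vu}z_{vu}^\top\|\le\eta$. The upper right block of this matrix is
\[
L^{+/2}\sum_{(v,u)\in\cE}(\xi_{vu}-1)\frac{w_{vu}}{\sqrt{\alpha_v}}\,b_{vu}e_v^\top ,
\]
so these multipliers thin $\cE$ with error $\eta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:stars}]
Let $S=\Sc(L,U)$, with weights $a_{xy}$ and weighted degrees $a_x$. Call a walk $x_0,\dots,x_k$ in $S$ \emph{admissible} if $x_0,\dots,x_{k-1}\in F$. Schur complements can be taken in stages. So by Fact~\ref{fact:walks}, for $v\in F$ the weight $w_{vu}$ is at most the total weight of the admissible walks from $v$ to $u$. For every such walk and every vector $z$,
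\[
(z_{x_0}-z_{x_k})^2\le k\sum_{i=1}^k(z_{x_{i-1}}-z_{x_i})^2 .
\]
Fix $k$, $i$ and the step $(x_{i-1},x_i)=(p,q)$. The weight of the walk can be written as
\[
a_{pq}\prod_{j=1}^{i-1}\frac{a_{x_jx_{j-1}}}{a_{x_j}}\prod_{j=i}^{k-1}\frac{a_{x_jx_{j+1}}}{a_{x_j}} .
\]
The two products contain $k-1$ transition probabilities, and all but at most one of them lead from $F$ to $F$. Sum over the free vertices, working inwards from the two ends. As $F$ is light, the total is at most $2^{2-k}a_{pq}$. There are $k$ choices of $i$, and each edge has two orientations. Hence
\[
\sum_{(v,u)\in\cE}w_{vu}(z_v-z_u)^2\le\sum_{k\ge1}k^22^{2-k}\cdot2\,z^\top Sz=48\,z^\top Sz. \qedhere
\]
\end{proof}

\subsection{Near Pairs and Far Arcs}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Give a walk $x_0,\dots,x_k$ in the input graph the score $\prod_{i=1}^{k-1}(2\deg x_i)^{-1}$. For a fixed first step, the walks with $k$ steps have total score $2^{1-k}$. There are at most $dn$ first steps, so all scores sum to at most $2dn$. A path that makes its endpoints near has score greater than $2^{-\ell}$.
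\end{proof}

If every marked vertex were eliminated, the vertices would leave independently. The next claim shows that rejections cost only a constant factor in the quantity we need. The reason is that a vertex is marked and then rejected in round $k$ with probability $O(1/k^2)$, which is summable. We write $[\,\cdot\,]$ for the indicator of an event.

\begin{claim}\label{clm:survive}
For every $j\ge j_0$, every vertex $v$ and every fixed set $A\subseteq V\setminus\{v\}$,
\[
\E\Big([v\in U_j]\prod_{u\in A\cap U_j}q_j(u)\Big)\le\frac{4j}{J_v}\exp\Big(-(j-1)\sum_{u\in A}\frac1{J_u}\Big).
\]
\end{claim}

We first deduce Lemma~\ref{lem:far} from the claim.

\begin{proof}[Proof of Lemma~\ref{lem:far}]
The bound on $\E|U_{j_0}|$ follows by taking $A=\emptyset$ and summing over $v$.

To bound $\tau_j$, run one random walk on the input graph until it has visited every vertex. The walk starts at a fixed vertex and is independent of the algorithm. The \emph{list} of a vertex $x$ consists of the distinct vertices visited before the first visit to $x$, with the most recently visited first.

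For $U\subseteq V$, let $\mathcal T(U)$ join each $x\in U$ to the first member of $U$ on its list, if there is one. This is the first-entrance tree of the random walk on $\Sc(L,U)$. By Fact~\ref{fact:ab}, conditional on the order, an arc $(v,u)$ belongs to $\mathcal T(U(v))$ with probability $w_{vu}R(v,u)$. So $\E\tau_j$ is the expected number of far arcs $(v,u)$ with $v\in F_j$ that belong to $\mathcal T(U(v))$.

Take such an arc, and name its ends $x,y$ so that $y$ is the first member of $U(v)$ on the list of $x$. Let $A_x$ be the shortest prefix of that list with total length at least $\ell$. It depends only on the walk. We claim that the pair $(x,y)$ has three properties:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item both $x$ and $y$ lie in $U_j$;
\item $A_x$ exists, and $y$ comes after it on the list of $x$;
\item every member of $U_j$ before $y$ on this list is marked in round $j$.
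\end{enumerate}
The first and third hold because $U_{j-1}\subseteq U(v)\subseteq U_j$. For the second, consider the part of the walk that ends at the first visit to $x$ and starts at the last earlier visit to $y$. It contains a path from $y$ to $x$ whose interior vertices all precede $y$ on the list. Since $x$ and $y$ are far, these vertices have total length at least $\ell$.

Distinct arcs give distinct pairs, so it suffices to count pairs with these properties. Condition on the walk and on the rounds before round $j$, and fix $x\in U_j$ for which $A_x$ exists. If $y$ is the $(i+1)$-st member of $U_j$ after $A_x$, the third property has probability at most $j^{-i}\prod_{u\in A_x\cap U_j}q_j(u)$. The sum over $i\ge0$ is at most $2\prod_{u\in A_x\cap U_j}q_j(u)$.

Next, $\sum_{u\in A_x}1/J_u\ge1/2$. Indeed, either some $u\in A_x$ has $g(u)\ge\ell$ and so $J_u=1$, or all $u\in A_x$ have $J_u\le2\ell/g(u)$. Applying Claim~\ref{clm:survive} to $x$ and $A_x$, conditional on the walk, we get
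\[
\E\tau_j\le2\sum_x\frac{4j}{J_x}e^{-(j-1)/2}=8js_0e^{-(j-1)/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:survive}]
For $k\ge j$, define
\[
f_k(u)=\max\Big\{0,\,1-\frac{j-1}{\min\{k,J_u\}}\Big\},
\qquad
\Psi_k=[v\in U_k]\prod_{u\in A\cap U_k}f_k(u).
\]
We have $f_j=q_j$, so our task is to bound $\E\Psi_j$. For $k=\max\{j,\lceil\ell\rceil\}$ we have $U_k=V$ and $k\ge J_u$ for all $u$. For this $k$, therefore, $\Psi_k\le\exp(-(j-1)\sum_{u\in A}1/J_u)$.

Consider a round $k>j$, and condition on the earlier rounds. For $u\in A\cap U_k$, let $X_u=1$ if $u$ is marked in round $k$, and $X_u=f_{k-1}(u)$ otherwise. Unmarked vertices remain and $f_{k-1}\le1$, so
\[
\Psi_{k-1}\le[v\in U_{k-1}]\prod_{u\in A\cap U_k}X_u .
\]
The $X_u$ are independent, and $\E X_u=f_k(u)$. When $J_u<k$, this holds because $u$ is not marked and $f_{k-1}(u)=f_k(u)$. When $J_u\ge k$, it is the identity
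\[
\frac1k+\frac{k-1}k\cdot\frac{k-j}{k-1}=\frac{k-j+1}k .
\]
In particular, $\Psi_k=0$ implies $\Psi_{k-1}=0$ almost surely.

Suppose that $\Psi_k>0$. Let $\widetilde\Pr$ be the law of the marks in round $k$, reweighted by the density $\prod_{u\in A\cap U_k}X_u/f_k(u)$. The conditional expectation of $\Psi_{k-1}$ is at most $\Psi_k\cdot\widetilde\Pr(v\in U_{k-1})$.

Under $\widetilde\Pr$ the marks are still independent. The vertex $v$ is marked with probability $q_k(v)$, since $v\notin A$. Every other vertex is marked with probability at most $1/(k-j+1)$. By Markov's inequality, if $v$ is marked then it is rejected with probability at most $2/(k-j+1)$. So for $k\le J_v$,
\[
\widetilde\Pr(v\in U_{k-1})\le1-\frac1k+\frac2{k(k-j+1)}
\le\frac{k-1}k\Big(1+\frac2{(k-j+1)^2}\Big),
\]
where the last step uses $j\ge2$. For $k>J_v$ we bound this probability by $1$.

Now multiply these bounds over $j<k\le J_v$. The factors $(k-1)/k$ have product $\min\{1,j/J_v\}$. The other factors have product at most $\exp(2\sum_{i\ge2}i^{-2})<4$. This proves the claim.
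\end{proof}

\appendix
\section{Lower Bounds for Well-Conditioned SDD Matrices}\label{sec:cond}

The proof of Theorem~\ref{thm:lower} used the fact that columns sum to zero. We can avoid this by using many small expanders, in which the omitted entries are large enough to violate Lemma~\ref{lem:column} directly.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\gamma=1-\lambda_0$ and $r=\lceil\ln(1/\eps)/\ln(1/\lambda_0)\rceil$. Then $r\le C_1\ln(1/\eps)$ for an absolute constant $C_1$. Set
\[
p=\Big\lceil\frac{\max\{4/\gamma,\,10C_1\}}{\eta}\Big\rceil,\qquad
\delta=\sigma=\frac1p,\qquad
t=\Big\lfloor\Big(\frac{\gamma^2}{160}\Big)^2\eps^{-2+\eta}\Big\rfloor .
\]
Thus $\delta\le\gamma/4$ and $e^{-5\delta r}\ge\eps^{\eta/2}$. If $t<2$, then $\eps^{-2+\eta}=O(1)$ and the identity matrix suffices, since its factorizations have size at least $n$. So assume $t\ge2$.

For large enough $C$ we have $pt\le n$. Let $W_0$ be the expander from Section~\ref{sec:prelims} on $pt$ vertices. Let $M$ be block diagonal, with $\lfloor n/(pt)\rfloor$ copies of $(1+\sigma)I-W_0$ and an identity block on the remaining coordinates. Then $M$ is SDD, has at most four non-zeros per row, and has all eigenvalues in $[\sigma,3]$. Its condition number is at most $3p=O(1/\eta)$.

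Take any $\eps$-LU factorization of $M$, and relabel so that $P=I$. The product $\cL\cU$ is invertible, so $\cL$ has no zero on its diagonal. Fix one expander block, and let $T$ be its last $t$ vertices. Define $\Sigma$ and $K$ as in the proof of Theorem~\ref{thm:lower}. Let $\omega$ be the weight outside $\Sigma$ in the Schur complement of this block onto $T$.

Schur complements of $M$ are taken block by block. So for $i<j$ in $T$, the weight of $ij$ is at most $|c_i(j)|$, by Fact~\ref{fact:walks}. By Lemma~\ref{lem:column}, the entries of $c_i$ at which $\cL_{ji}=0$ have Euclidean norm at most $9\eps$. Hence $\omega\le2t\cdot9\eps\sqrt t$.

If $K\le\gamma^2t^2/64$, then Lemma~\ref{lem:spread} gives
\[
\frac{\gamma^2t}8\,\eps^{\eta/2}\le18\eps t^{3/2}+\frac14\eps t^{3/2}<20\eps t^{3/2},
\]
which contradicts the choice of $t$. So $\cL$ has at least $K/2>\gamma^2t^2/128$ non-zeros in $T\times T$. Summing over the blocks, the size is $\Omega(nt/p)=\Omega(\eta n\eps^{-2+\eta})$.
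\end{proof}

\end{document}
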